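# Bayesian Knowledge-Bases Have No Bounded Exact Normal Form

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every table of a Bayesian network can be rebuilt from binary variables with at most two parents each. We prove that Bayesian knowledge-bases have no such normal form. A replacement for the rules of a variable may have any finite size and may contain cycles, but it must reproduce their probabilities exactly under all evidence, including incomplete evidence. For each $c\ge3$, we give two-antecedent rules for a $c$-valued variable whose every replacement has a non-input variable with at least $c$ values. For each $k\ge2$, we give rules with at most $k$ antecedents for a three-valued variable whose every replacement has a rule with at least $k$ antecedents. The ranges of input variables are not restricted. If binary auxiliary variables suffice, then two antecedents suffice as well.

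Keywords: Knowledge Representation, Uncertainty, Incomplete Knowledge, Normal Forms, Expressive Power

## 1 Introduction

A knowledge representation is easier to work with when its large constructs can be assembled from small ones. A long "if-then" rule can be split into rules with two antecedents by naming intermediate conclusions. A table in a Bayesian network [11] can also be broken up with auxiliary variables [4]. Since a table is computed by a circuit fed with coins, binary variables with two parents always suffice.

The *Bayesian knowledge-bases* (abbrev. BKBs) of Santos and Santos [14] combine rules with probabilities. Different values of a variable may depend on different antecedents, and a conclusion may be drawn while other variables remain unknown. Consistency rests on two conditions, mutual exclusion and local normalization. The semantics and complexity of BKBs were studied further in [13]. We ask whether BKBs, too, can be assembled from short rules and small variables. To our knowledge, this has not been asked before. The usual splitting fails because it removes the antecedents that witness the two conditions.

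The closest results come from other fields. When all probabilities are 1, mutually exclusive rules describe Berry's stable functions [3]. By a theorem of Plotkin (see [12]), a single small gate, together with sequential control, defines all first-order Boolean stable functions. In the study of nonlocality, one device simulates all two-party devices with binary outputs [2], while no finite set of devices exactly simulates all two-party devices [8]. The latter proof is arithmetic and depends on the finitely many probabilities in the set. Separations by the number of outcomes are known for random selection among devices [10], where devices are not composed.

In this paper, we allow arbitrary probabilities and arbitrary finite composition. Let $\mathcal T(c,k)$ consist of the rule sets that can be reproduced exactly, under all partial evidence, with at most $c$ values per non-input variable and at most $k$ antecedents per rule. We prove that for $c\ge3$ and $k\ge2$,
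$$\mathcal T(c,k)\subseteq\mathcal T(c',k')\quad\text{if and only if}\quad c\le c'\text{ and }k\le k'.$$
Thus each extra value and each extra antecedent adds power, and neither resource can be traded for the other. In contrast, $\mathcal T(2,k)=\mathcal T(2,2)$ for all $k\ge2$.

Section 2 defines BKBs and implementations. Section 3 shows that certain rule sets leave a copy of themselves in a single variable of every implementation. Section 4 derives the hierarchies, and Section 5 concludes.

## 2 Foundations

There are finitely many variables, each with finitely many values. An *instantiation-set* $X$ assigns values to a set $\mathsf{span}(X)$ of variables. Two instantiation-sets are *compatible* if their union is an instantiation-set.

DEFINITION 2.1. *A* rule *$s$ for a variable $A$ has a* head *$h(s)$ of the form $A=a$, a* tail *$t(s)$, and a probability $p(s)\in(0,1]$. The tail is an instantiation-set not involving $A$, and its members are the* antecedents.

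NOTATION. For a set $T$ of rules, $p(T)$ is the sum of their probabilities and $T_A$ is the subset of rules for $A$. The set of rules with tails contained in $X$ is $\mathsf{en}(X)$.

DEFINITION 2.2. *A* BKB *is a finite set of rules such that*

- (B1) *distinct rules with the same head have incompatible tails, and*
- (B2) *$p(\mathsf{en}(X)_A)\le1$ for every variable $A$ and instantiation-set $X$.*

These are the locally normalized knowledge-graphs of [14]. A rule is an S-node of weight $-\ln p(s)$, and S-nodes of probability zero are omitted. Condition (B1) is S-respect. Condition (B2) is local normalization, since pairwise compatible tails lie in a common instantiation-set.

DEFINITION 2.3. *An* inference *is an instantiation-set, possibly empty, that can be listed so that each member is the head of a rule whose tail consists of earlier members. An inference $X$* uses *$s$ if $h(s)\in X$ and $t(s)\subseteq X$. Its probability $P(X)$ is the product of $p(s)$ over the rules it uses.*

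The following facts are essentially in [14].

PROPOSITION 2.1. *Let $X$ and $X'$ be compatible inferences.*

- (a) *$X$ uses exactly one rule for each member. Any inference containing $X$ uses the same rule for that member.*
- (b) *$X\cup X'$ and $X\cap X'$ are inferences.*
- (c) *If $X'\not\subseteq X$, then $X'$ uses a rule of $\mathsf{en}(X)$ for a variable outside $\mathsf{span}(X)$.*

*Proof.* Part (a) follows from (B1). For the union, concatenate the lists. By (a) applied to the union, the rule for a common member has its tail in $X\cap X'$, so the intersection is an inference. For (c), take the first member of $X'$ that is not in $X$. □

An *explanation* of an instantiation-set $Z$ is a minimal inference containing $Z$. By (b), distinct explanations of $Z$ are incompatible. Let $\Pr(Z)$ be the sum of their probabilities.

We need a distribution that realizes these numbers. For an inference $O$, put
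$$\mu(O)=P(O)\prod_{A\notin\mathsf{span}(O)}\bigl(1-p(\mathsf{en}(O)_A)\bigr)\ \ge\ 0 .$$
Distributions for BKBs are considered in [13]. The next lemma tries rules one at a time, as is done for threshold models in [9].

LEMMA 2.2. *Let $X$ be an inference that uses no rule of a set $T\subseteq\mathsf{en}(X)$. Let $\Omega(X,T)$ consist of the inferences that contain $X$ and use no rule of $T$. Then*
$$\mu(\Omega(X,T))=P(X)\prod_{A\notin\mathsf{span}(X)}\bigl(1-p(T_A)\bigr).$$

*Proof.* Use downward induction on $|X|+|T|$. Suppose some $s\in\mathsf{en}(X)-T$ is a rule for a variable outside $\mathsf{span}(X)$. Then $\Omega(X,T)$ is the disjoint union of $\Omega(X\cup\{h(s)\},T)$ and $\Omega(X,T\cup\{s\})$. Their two expressions add up to the one required. If there is no such $s$, then $\Omega(X,T)=\{X\}$ by Proposition 2.1(c), and the formula is the definition of $\mu$. □

Hence $\mu$ is a probability distribution. A random inference contains an inference $X$ with probability $P(X)$, and contains $Z$ with probability $\Pr(Z)$.

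DEFINITION 2.4. *A* table *is a nonempty BKB whose rules are all for one variable $Y$. The variables in its tails are its* inputs. *Its* compatibility graph *$H$ joins two distinct rules when their tails are compatible.*

NOTATION. *Evidence* is an instantiation-set $E$ over the inputs, not necessarily complete. If a BKB $M$ has no rules for inputs, then $M[E]$ is $M$ together with one *fact* for each member of $E$. A fact is a rule with empty tail and probability 1.

DEFINITION 2.5. *An* implementation *of a table is a BKB $M$ with no rules for inputs, together with a* code *$Z_y$ for each value $y$ of $Y$. Codes are instantiation-sets over non-input variables. For all evidence $E$, we require that*

- (I1) *no inference of $M[E]$ contains the codes of two different values, and*
- (I2) *in $M[E]$, $\Pr(Z_y)=p(s)$ if the table has a rule $s$ with head $Y=y$ and $t(s)\subseteq E$, and $\Pr(Z_y)=0$ otherwise.*

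*A table belongs to $\mathcal T(c,k)$ if it has an implementation with at most $c$ values per non-input variable and at most $k$ antecedents per rule. Either bound may be $\infty$.*

Every table implements itself. A replacement that preserves a table's conclusions in every surrounding knowledge-base must be an implementation, since the surroundings may consist of facts alone.

## 3 Rigidity

We now identify tables whose random choice cannot be spread over several smaller variables.

DEFINITION 3.1. *Let all rules of a table have probability $1/m$, where $m\ge2$, and let rules adjacent in $H$ have tails with disjoint spans. A* team *is a clique of $m$ rules. The table is* rigid *if*

- (R1) *any two teams are linked by a sequence of teams in which each step exchanges one rule, and*
- (R2) *the constant $1/m$ is the only real function on the rules that sums to 1 on every team.*

By (R2), every rule lies in a team. For $m=2$, both conditions hold when $H$ is connected and has an odd cycle.

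Throughout this section, fix a rigid table and an implementation $M$. The letters $u,v,w$ denote rules of the table.

NOTATION. $Z_v$ is the code of the head of $v$. A *$v$-inference* is an inference of $M[t(v)]$, and a *$v$-explanation* is an explanation of $Z_v$ there. For a team $C$, let $M_C=M[\bigcup_{v\in C}t(v)]$, with distribution $\mu_C$.

By (B1), the members of a team have different heads. So the events that an inference of $M_C$ contains $Q$, for $v\in C$ and $Q$ a $v$-explanation, are pairwise disjoint. By (I2), their probabilities sum to 1. Therefore:

(1) If $\mu_C(O)>0$, then $O$ contains exactly one of these explanations.

We first fix the choices that $M$ makes without evidence. Choose an inference $B$ of $M[\emptyset]$ with $\mu(B)>0$. Let $T^0$ be the set of rules of $M$ with tails in $B$ that $B$ does not use. For $A\notin\mathsf{span}(B)$, put $\beta_A=1-p(T^0_A)$, which is positive. Call a rule of $M$ *fresh* if its tail is not contained in $B$. By (B2):

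(2) For $A\notin\mathsf{span}(B)$, fresh rules for $A$ whose tails lie in one instantiation-set containing $B$ have total probability at most $\beta_A$.

Call an inference *admissible* if it contains $B$ and uses no rule of $T^0$. Its members outside $B$ are derived by facts or by fresh rules. A union of compatible admissible inferences is admissible.

LEMMA 3.1. *For every $v$, some admissible $v$-inference contains $Z_v$.*

*Proof.* Take a team $C\ni v$. Let $f(v)$ be the $\mu_C$-probability of containing a $v$-explanation, conditioned on $\Omega(B,T^0)$. By Lemma 2.2, the conditioning event has a positive probability that does not depend on $C$.

The part of this event containing a given $v$-explanation $Q$ is $\Omega(B\cup Q,T^0)$ if $B\cup Q$ is an admissible inference, and is empty otherwise. By Lemma 2.2 again, $f(v)$ does not depend on $C$. By (1), $f$ sums to 1 on each team. Hence $f(v)=1/m>0$ by (R2). □

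Next, we make the choices that $v$ alone forces. Start with the admissible $v$-inference $B\cup t(v)$. Suppose that, for some variable $A$ outside the current span, the fresh rules for $A$ with tails in the current set have total probability $\beta_A$. Add the head of one of them, and repeat while possible. The result is an admissible $v$-inference $R_v$ such that:

(3) The fresh rules for $A$ with tails in $R_v$ have total probability less than $\beta_A$ if $A\notin\mathsf{span}(R_v)$. They have total probability $\beta_A$ if $A$ is a non-input variable in $\mathsf{span}(R_v)-\mathsf{span}(B)$.

LEMMA 3.2. *If $u$ and $v$ are adjacent and $X$ is an admissible $v$-inference, then $\mathsf{span}(X)\cap\mathsf{span}(R_u)=\mathsf{span}(B)$. Furthermore, $Z_u\not\subseteq R_u$ for every $u$.*

*Proof.* Suppose some member of $X$ has its variable $A$ in $\mathsf{span}(R_u)-\mathsf{span}(B)$, and take the first one. Since $t(u)$ and $t(v)$ have disjoint spans, $A$ is not an input. So $X$ uses a fresh rule $s$ for $A$. Each antecedent of $s$ either lies in $B$ or has its variable outside $\mathsf{span}(R_u)$. Thus $t(s)$ is compatible with $R_u$ but is not contained in it. Adding $s$ to the rules in (3) for $R_u$ violates (2).

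For the second claim, take a neighbor $v$ of $u$ and an inference $X\supseteq Z_v$ from Lemma 3.1. Then $R_u\cup X$ is an inference of $M[t(u)\cup t(v)]$. By (I1), it does not contain $Z_u$. □

Call a $v$-explanation $Q$ *live* if $Q\cup R_v$ is an admissible inference. Let $S_v$ consist of the rules that live $v$-explanations use for members outside $R_v$. These are fresh rules for variables outside $\mathsf{span}(R_v)$.

DEFINITION 3.2. *A* position *for a team $C$ is a family of admissible $v$-inferences $X_v\supseteq R_v$, for $v\in C$, whose spans meet pairwise in $\mathsf{span}(B)$. The* offers *of $v$ at $A$ are the rules for $A$ in $S_v$ with tails in $X_v$. A variable $A$ is* free *if it lies in no $\mathsf{span}(X_v)$. It is* full *if it is free and the offers of all members at $A$ have total probability $\beta_A$.*

Different members make different offers, because offers are fresh. By Lemma 3.2, $(R_v)_{v\in C}$ is a position, which we call *initial*.

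LEMMA 3.3. *In a position with no full variable, $Z_v\subseteq X_v$ for some $v$.*

*Proof.* Let $X=\bigcup_vX_v$, and let $T$ consist of $T^0$ and all offers at free variables. By (2), $p(T_A)<1$ for every free $A$. Lemma 2.2 gives an $O\in\Omega(X,T)$ with $\mu_C(O)>0$. By (1), $O$ contains a $v$-explanation $Q$ for some $v\in C$. It is live, since $Q\cup R_v\subseteq O$.

Suppose $Q\not\subseteq X_v$. By Proposition 2.1(c), $Q$ uses a rule $s$ with tail in $X_v$ for some $A\notin\mathsf{span}(X_v)$. This rule is an offer of $v$, and $O$ uses it. If $A$ is free, then $s\in T$, which is impossible. Otherwise $h(s)\in X_u$ for some $u\ne v$. Then $X_u$ uses $s$ by Proposition 2.1(a), so $t(s)\subseteq X_u\cap X_v=B$. This contradicts freshness. Hence $Z_v\subseteq Q\subseteq X_v$. □

For $A\notin\mathsf{span}(B)$, let $q_v(A)$ be the total probability of the initial offers of $v$ at $A$. It does not depend on the team. By (3) and the definition of $S_v$, we have $q_v(A)<\beta_A$. Call $A$ *tight* on $C$ if
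$$\sum_{v\in C}q_v(A)=\beta_A .$$
By Lemmas 3.2 and 3.3, every team has a tight variable. The main step is that the same variable remains tight after an exchange.

LEMMA 3.4. *Let $C$ and $C'=(C-\{u\})\cup\{u'\}$ be teams. If $A$ is tight on $C$, then it is tight on $C'$.*

*Proof.* Since $q_u(A)<\beta_A$, some $w\in C-\{u\}$ has $q_w(A)>0$. So there is a live $w$-explanation $Q$ with $A\in\mathsf{span}(Q)-\mathsf{span}(R_w)$.

Starting from the initial position for $C'$, we assign full variables one at a time. We maintain two properties:

- (i) $X_{u'}=R_{u'}$.
- (ii) Replacing $X_w$ by $X_w\cup Q$ gives a position.

Both hold initially, by Lemma 3.2. Let $D$ be a full variable.

- **Case 1.** $D\in\mathsf{span}(Q)$. Let $s$ be the fresh rule that $Q$ uses for $D$. By (ii), the tails of $s$ and of all offers at $D$ lie in one instantiation-set containing $B$. By (2), $s$ is one of these offers. Its tail lies in $Q$ but not in $B$, so by (ii) it is an offer of $w$. Add $h(s)$ to $X_w$.
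- **Case 2.** $D\notin\mathsf{span}(Q)$. By (i) and $q_{u'}(D)<\beta_D$, some $v\ne u'$ has an offer at $D$. Add its head to $X_v$.

Both moves preserve (i) and (ii). Eventually no variable is full, and Lemma 3.3 gives $Z_v\subseteq X_v$ for some $v$. By (ii) and (I1), $v=w$. So $X_w$ contains a $w$-explanation compatible with $Q$, which must be $Q$ itself.

The variable $A$ was initially free, by (ii), and is now assigned. Consider the moment when it was assigned, and hence full. By (i), $u'$ had only its initial offers at $A$. The same holds for each $v\in C-\{u\}$. Indeed, by Lemma 3.2, $X_v$ and the sets $R_x$ for $x\in C-\{v\}$ form a position for $C$. The initial offers of $C$ at $A$ already total $\beta_A$, so (2) permits no others. Therefore the initial offers of $C'$ at $A$ total $\beta_A$. □

**Key Theorem 3.1.** *Every implementation of a rigid table has a non-input variable $A$, an instantiation-set $B$, a number $\beta>0$, instantiation-sets $R_v\supseteq B$, and sets $J_v$ of rules for $A$, such that*

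- (a) *$\mathsf{span}(R_u)\cap\mathsf{span}(R_v)=\mathsf{span}(B)$ for adjacent $u$ and $v$,*
- (b) *every rule of $J_v$ has its tail contained in $R_v$ but not in $B$, and*
- (c) *$p(\mathsf{en}(B)_A)=1-\beta$, and $p(J_v)=\beta/m$ for every $v$.*

*Proof.* By Lemma 3.4 and (R1), some variable $A$ is tight on every team. By (R2), $q_v(A)=\beta_A/m$ for all $v$. Take $\beta=\beta_A$, and let $J_v$ be the initial offers of $v$ at $A$. Part (a) follows from Lemma 3.2. □

Key Theorem 3.1 says that one variable carries a scaled copy of the whole table, however large the implementation is.

## 4 Hierarchies

We begin with the number of values. The graphs used are complements of odd cycles, which are also basic examples in quantum contextuality [5].

THEOREM 4.1. *For every $c\ge3$, some table with $2c-1$ rules, binary inputs, two antecedents per rule and a $c$-valued conclusion is not in $\mathcal T(c-1,\infty)$.*

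*Proof.* Let $m=c-1$. Take binary inputs $L_i$ with indices modulo $2m+1$. For $i=1,\dots,2m+1$, rule $i$ is
$$\text{if } L_i=0 \text{ and } L_{i+1}=1,\text{ then } Y=\lceil i/2\rceil \text{ with probability } 1/m .$$
Cyclically consecutive rules have incompatible tails, and all other pairs have disjoint spans. So (B1) holds. Cliques have at most $m$ members, so (B2) holds.

The teams are $C_i=\{i,i+2,\dots,i+2m-2\}$. The team $C_{i+2}$ comes from $C_i$ by exchanging $i$ for $i-1$. As $2m+1$ is odd, this gives (R1). It also shows that a function summing to 1 on all teams has $f(i)=f(i-1)$, which gives (R2).

Given an implementation, apply Key Theorem 3.1 and choose $s_v\in J_v$ for each $v$. For adjacent $u$ and $v$, parts (a) and (b) show that $s_u$ and $s_v$ are distinct and have compatible tails. By (B1), their heads differ. An independent set of $H$ has at most two members. Hence $A$ has at least $\lceil(2m+1)/2\rceil=c$ values. □

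To bound the number of antecedents, we measure how much the tails in different sets $J_v$ must overlap.

LEMMA 4.2. *Let a rigid table with $m=2$ belong to $\mathcal T(\infty,\kappa)$. Then there are weights $\lambda(I)\ge0$ on the independent sets of $H$ such that*
$$\sum_{I\ni v}\lambda(I)\le\kappa\qquad\text{and}\qquad\sum_{I\ni u,w}\lambda(I)\ge1$$
*for every $v$ and for all distinct $u,w$ with a common neighbor.*

*Proof.* Apply Key Theorem 3.1. Below, $D$ ranges over variables outside $\mathsf{span}(B)$. Let $a_v(D)$ be the fraction of $p(J_v)$ carried by rules whose tails involve $D$. Then $\sum_Da_v(D)\le\kappa$.

Let $u$ and $w$ have the common neighbor $v$. Award $D$ to $u$ if $a_u(D)\ge a_w(D)$, and to $w$ otherwise. Discard each rule of $J_u$ whose tail involves a variable awarded to $w$, and vice versa. The discarded probability is at most
$$\frac\beta2\sum_D\min\{a_u(D),a_w(D)\}.$$
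Consider what remains of $J_u$, what remains of $J_w$, and all of $J_v$. Outside $\mathsf{span}(B)$, their tails involve three disjoint sets of variables. So these three sets of rules are disjoint, and their tails lie in one instantiation-set containing $B$. By (B2) and (c), their total probability is at most $\beta$. At least $\beta/2$ was therefore discarded, and
$$\sum_D\min\{a_u(D),a_w(D)\}\ge1 .$$

By (a), the set $\{v:a_v(D)\ge\tau\}$ is independent for each $\tau\in(0,1]$. Let $\lambda(I)$ be the measure of those $\tau$ for which this set equals $I$, summed over $D$. The two sums in the lemma are then $\sum_Da_v(D)$ and $\sum_D\min\{a_u(D),a_w(D)\}$. □

THEOREM 4.3. *For every $k\ge2$, some table with at most $k$ antecedents per rule and a three-valued conclusion is not in $\mathcal T(\infty,k-1)$.*

*Proof.* For $k=2$, use the table of Theorem 4.1 with $c=3$. Its graph is a cycle $v_0v_1v_2v_3v_4$. The rule $v_0$ has a common neighbor with each of $v_2$ and $v_3$, and no independent set contains both of these. Lemma 4.2 gives $\kappa\ge2$.

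Let $k\ge3$ and $\ell=k-1$. Put $\Sigma=\{1,2,3\}$ if $k=3$, and $\Sigma=\{1,2,3,4\}$ otherwise. The inputs are $G_1,G_2,G_3$ and $L_{i,b}$ for $1\le i\le\ell$ and $b\in\Sigma$. All rules have probability $1/2$.

| Rule | Head | Inputs in its tail |
|---|---|---|
| $u_x$, for $x\in\Sigma^\ell$ | $Y=1$ | $G_1$ and all $L_{i,x_i}$ |
| $v_x$, for $x\in\Sigma^\ell$ | $Y=2$ | $G_2$ and all $L_{i,x_i}$ |
| $w_{i,b}$ | $Y=3$ | $G_3$ and all $L_{i,b'}$ with $b'\ne b$ |

The values of an input are the names of the rules that involve it. Each rule requires all its inputs to carry its own name. So distinct rules have compatible tails exactly when they share no input. Every tail has at most $k$ members, and (B1) holds.

Call two strings *opposite* if they differ in every coordinate. The graph $H$ joins $u_x$ to $v_y$ when $x$ and $y$ are opposite, and joins $w_{i,b}$ to $u_x$ and $v_x$ when $x_i=b$. It has no triangle, so (B2) holds. Any two strings have a common opposite, so $H$ is connected. It contains the five-cycle
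$$w_{1,1},\ u_{1\cdots1},\ v_{2\cdots2},\ u_{3\cdots3},\ v_{1\cdots1}.$$
Hence the table is rigid.

Suppose it lies in $\mathcal T(\infty,\ell)$, and take $\lambda$ from Lemma 4.2. Two kinds of pairs have common neighbors:

- A *cross pair* is $\{u_x,v_y\}$ with $x$ and $y$ agreeing in exactly one coordinate.
- A *side pair* is $\{u_x,u_y\}$ or $\{v_x,v_y\}$ with $x$ and $y$ opposite.

For an independent set $I$, let $e(I)$ and $d(I)$ count its cross pairs and side pairs. Its two *sides* are $\{x:u_x\in I\}$ and $\{y:v_y\in I\}$, and $n(I)$ is the sum of their sizes. No string on one side is opposite to a string on the other.

**Case 1.** $k\ge4$. We use the spectrum of a power of a complete graph, as in [1]. Let $K$ be the $4\times4$ matrix with zero diagonal and all other entries $1/3$. Let $K_0=K^{\otimes\ell}$, and let $K_i$ be this product with its $i$th factor replaced by the identity. Put
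$$N=K_1+\dots+K_\ell-(\ell-1)K_0 .$$
The matrix $K$ fixes constants and has eigenvalue $r=-1/3$ on their orthogonal complement. On a product of $j$ vectors from this complement and $\ell-j$ constants, the symmetric matrix $N$ has eigenvalue
$$jr^{j-1}-(j-1)r^j=(-1)^{j-1}\,\frac{4j-1}{3^j}.$$
This equals 1 for $j=0,1$ and has absolute value less than 1 for $j\ge2$.

Let $f$ and $g$ be the indicator vectors of the sides of $I$. Since $f^{\mathsf T}K_0g=0$,
$$\frac{e(I)}{3^{\ell-1}}=f^{\mathsf T}Ng\le\frac{\|f\|^2+\|Ng\|^2}2\le\frac{n(I)}2 .$$
Equality throughout requires $f=Ng$ and $\|Ng\|=\|g\|$. By the eigenvalues, the latter gives $Ng=g$. So equality forces $f=g$.

The graph $H$ has $\ell\,3^{\ell-1}4^\ell$ cross pairs. By Lemma 4.2,
$$\ell\,4^\ell\le\sum_I\lambda(I)\frac{e(I)}{3^{\ell-1}}\le\sum_I\lambda(I)\frac{n(I)}2\le\ell\,4^\ell .$$
Thus every $I$ of positive weight has equal sides. But some such $I$ contains a side pair $\{u_x,u_y\}$. It then contains the adjacent rules $u_x$ and $v_y$, a contradiction.

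**Case 2.** $k=3$. The strings are the cells of a $3\times3$ grid. We claim that $3e(I)+2d(I)\le4n(I)$.

- If one side is empty, then $e=0$. Each cell has four opposites, so $d\le2n$.
- If one side is a single cell, the other lies in its row and column. Say it has $i\le2$ other cells of the row and $j\le2$ of the column. Then $e=i+j$, $d=ij$ and $n\ge i+j+1$. The claim follows from $2ij\le i+j+4$.
- If both sides have at least two cells and one contains opposite cells, then the sides are the two diagonals of a rectangle. So $e=4$, $d=2$ and $n=4$.
- Otherwise, both sides lie in one common row or column. So $d=0$ and $e\le n$.

There are 36 cross pairs, 36 side pairs, and 18 rules $u_x,v_x$. Summing the claim with weights $\lambda$ gives $180\le4\cdot18\cdot2=144$, a contradiction. □

For $k\ge3$, these tables have inputs with many values. The lower bound also holds with binary inputs, at the price of longer tails in the table. Introduce one binary input for each non-adjacent pair of rules, and let the two rules require different values of it. The new table has the same graph and is rigid, so the same proof applies.

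**Key Theorem 4.1.** *For integers $c\ge3$ and $k\ge2$, we have $\mathcal T(c,k)\subseteq\mathcal T(c',k')$ if and only if $c\le c'$ and $k\le k'$.*

*Proof.* Sufficiency is immediate. The tables of Theorems 4.1 and 4.3 implement themselves, so both lie in $\mathcal T(c,k)$. The first forces $c'\ge c$, and the second forces $k'\ge k$. □

It remains to treat binary variables. Call a table a *mixture* if some random independent set of $H$ contains each rule $s$ with probability $p(s)$. This is the noncontextuality condition of [6]. The three-rule gate below is the Berry–Plotkin gate, and its use adapts Plotkin's theorem [12].

**Key Theorem 4.2.** *For a table, the following are equivalent:*

- *It lies in $\mathcal T(2,\infty)$.*
- *It is a mixture.*
- *It lies in $\mathcal T(2,2)$.*

*Proof.*

**Claim:** A table in $\mathcal T(2,\infty)$ is a mixture.

For each non-input variable $A$ of the implementation, draw $\theta_A$ independently and uniformly from $[0,1]$. Keep a rule $s$ with head $A=0$ if $\theta_A<p(s)$, and one with head $A=1$ if $\theta_A>1-p(s)$. Keep all facts of the evidence. By (B1) and (B2), distinct kept rules for one variable have incompatible tails. Call an inference $Q$ *kept* if all the rules it uses are kept. This has probability $P(Q)$.

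Two kept inferences $X,X'$ of $M[E]$ are compatible. Otherwise, take the first member of $X$ that conflicts with $X'$. The tail of its rule is compatible with $X'$, and hence with the tail of the rule that $X'$ uses for the same variable. This is impossible.

Select a rule $v$ of the table when some explanation of the code of its head in $M[t(v)]$ is kept. At most one such explanation is kept, so this has probability $p(v)$. By (I1), adjacent rules are never both selected.

**Claim:** A mixture lies in $\mathcal T(2,2)$.

We build a circuit of binary variables. A *coin* has two rules with empty tails whose probabilities sum to 1. All other rules have probability 1. We use constants, a variable with no rules, one-antecedent tests of whether an input has a given value, and two gates. The *conditional* has the rules
$$\{U=1,\,U'=b\}\to W=b,\qquad\{U=0,\,U''=b\}\to W=b\qquad(b=0,1).$$
The *three-rule gate* has fixed bits $b_1,b_2,b_3$ and the rules
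$$\{U_i=1,\,U_{i+1}=0\}\to W=b_i\qquad(i \bmod 3).$$
Within each gate the tails are pairwise incompatible, so (B1) and (B2) hold.

For an independent set $I$ and a map $b:I\to\{0,1\}$, a *separator* is a variable that receives the value $b(s)$ whenever $s\in I$ and $t(s)\subseteq E$. We construct one by induction on $|I|$. If $b$ is constant, use a constant. Otherwise, if $|I|=2$, test an input on which the two tails disagree. If $|I|\ge3$, split $I$ into three nonempty parts $I_i$ on which $b$ has constant values $b_i$. Let $U_i$ be a separator for $I_i\cup I_{i-1}$ with value 1 on $I_i$ and 0 on $I_{i-1}$. Then apply the three-rule gate.

Nested conditionals carry out any finite procedure that inspects variables one at a time. For each value $y$, define $W_y$ by the following procedure, with the same coins for all $y$.

1. Inspect coins to draw the independent set $I$ of the mixture.
2. For each $s\in I$ in turn, inspect the separator for the indicator of $s$. Stop at the first that has value 1.
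3. Test the antecedents of this $s$. Return 1 if all hold and the head of $s$ is $Y=y$.

In every other case, $W_y$ receives no value. Let $Z_y=\{W_y=1\}$. Given the coins, $Z_y$ can be derived exactly when $I$ has a rule with head $Y=y$ and tail in $E$. At most one rule of $I$ has its tail in $E$, which gives (I1). Under $\mu$, the coins are independent, and every other rule is used whenever its tail holds. This gives (I2).

Finally, $\mathcal T(2,2)\subseteq\mathcal T(2,\infty)$. □

COROLLARY 4.4. *Fix the heads and tails of a table. It lies in $\mathcal T(2,2)$ for every choice of probabilities satisfying (B2) if and only if $H$ is a perfect graph.*

*Proof.* Condition (B2) says that $p$ sums to at most 1 on every clique. A graph is perfect if and only if every nonnegative vector with this property is a convex combination of indicators of independent sets [7]. The strictly positive vectors are dense among these vectors, and the convex hull is closed. Apply Key Theorem 4.2. □

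Corollary 4.4 accounts for the familiar normal forms. A table whose probabilities are all 1 has a graph with no edges. A table from a Bayesian network has a disjoint union of cliques. Both graphs are perfect.

## 5 Conclusion

Logical rules and Bayesian networks can each be reduced to parts of bounded size. BKBs cannot, if conclusions under incomplete evidence are to be preserved exactly. From three values and two antecedents onward, the size of variables and the length of rules are independent resources. A knowledge acquisition tool that caps either one excludes some tables, however many auxiliary variables it supplies.

Our hierarchies concern exact implementations. We do not know whether the tables of Theorems 4.1 and 4.3 can all be approximated arbitrarily well with some fixed number of values and antecedents. The proof of Key Theorem 3.1 does not settle this, because it examines inferences whose probabilities may be very small.
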